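# Approximable cases of the tarification problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who owns part of a network sets tariffs on its arcs and earns the tariffs on the cheapest paths of a set of clients. This problem is $\mathcal{NP}$-hard for one client, and polynomially solvable for linear tariffs on a bounded number of arcs. We allow any number of tariff arcs and clients. We assume instead that the agent's network is reached through a bounded number of hubs, that the demands lie within a bounded ratio, and that all costs are nondecreasing in the demand with nonincreasing unit price.

We show that it suffices to charge on a bounded number of arcs and to make all others free or closed. The loss per client is an arbitrarily small fixed fraction of the largest price that a client pays when avoiding the agent. This holds for linear, fixed charge and concave tariffs. Consequently, on any class of agent's networks that is closed under adding isolated arcs, the problem has an additive polynomial time approximation scheme if and only if a certain disjoint paths problem is polynomially solvable. Planar and acyclic networks have such a scheme. Exact optimization is $\mathcal{NP}$-hard on both, already for three commodities.

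*Subject Classification:* Networks, Bilevel Programs, Approximation Schemes, Disjoint Paths.

## 1 Introduction

In the tarification problem one agent, the leader, controls the prices of some arcs of a directed network. The other arcs belong to competitors, whose prices are known. Once the leader has announced tariffs, every client sends a demand along a cheapest path between two given nodes. The leader wants to maximize the total amount paid on the tariff arcs.

The model is due to Labbé et al. [13]. For one commodity, Roch et al. [14] proved $\mathcal{NP}$-hardness and gave a logarithmic approximation algorithm. Briest et al. [6] obtained a logarithmic guarantee for many clients with unit demands, and the one-commodity problem is hard to approximate within a factor $2-\varepsilon$ [5]. On the positive side, van Hoesel et al. [11] showed that linear tarification is polynomially solvable when the number of tariff arcs is bounded; see also Bui et al. [7]. For a bounded number of priced items, Hartline and Koltun [9] give fast approximation schemes. Van Hoesel et al. asked what happens when the number of commodities is bounded, and whether their special cases lead to approximations for larger problems.

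A bound on the commodities is not enough by itself, since one client may leave and re-enter the leader's network at many places. In river pricing [4] and highway pricing [10], however, a client crosses the leader's network only once. If the number of such clients is bounded, their origins and destinations form a bounded set of *hubs* through which all traffic reaches the leader. We study the general problem with a bounded number of hubs. The leader's network and the number of clients may be arbitrarily large.

Our positive results require a bounded ratio between the demands, and costs that are nondecreasing in the demand with nonincreasing unit price. The error is additive: per client, it is a fraction $\varepsilon$ of the largest price that any client pays when avoiding the leader. Under these assumptions we prove the following for linear, fixed charge and concave tariffs.

First, in every directed network it suffices to charge on a bounded number of arcs, the others being free or closed. Second, we determine on which classes of leader's networks a near-optimal solution can be found in polynomial time. Among classes closed under adding isolated arcs, they are exactly those on which a bounded number of groups of paths can be routed disjointly, each within a prescribed node set, in polynomial time. This gives approximation schemes for acyclic networks and for networks on any fixed surface, and rules one out for general networks unless $\mathcal P=\mathcal{NP}$. Third, exact optimization is $\mathcal{NP}$-hard for three commodities that each cross a planar acyclic network once.

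The main difficulty is that a few shortest paths can form a large graph. In an undirected graph with one length function, ties can be broken so that two shortest paths branch at most twice, which gives small distance preserving minors [12]. Directed shortest paths may meet arbitrarily often. Moreover, under fixed charges, clients of different sizes see different lengths, and these lengths cannot be adjusted independently. We map each node to its vector of distances from the hubs, so that shortest paths become monotone curves. This view is due to Bentert et al. [3] and, for directed graphs, to Amiri [1], who also finds small cuts of such curves by averaging. The new step is a redrawing of the curves that collapses all but boundedly many arcs and nearly preserves the directions of the rest.

In the remainder, Section 2 describes the model and Section 3 proves the redrawing theorem. Section 4 applies it to tarification. Section 5 treats exact optimization.

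## 2 Model

We are given a directed graph $G=(N,A)$, whose arcs are divided into tariff arcs $T$ and fixed arcs $F$. The graph $L$ formed by the tariff arcs is the *leader's network*. Client $k\in K$ has a demand $d_k$ from $s_k$ to $t_k$. We choose the unit of demand so that $1\le d_k\le H$.

Routing a demand $d$ costs $\gamma_a(d)$ on $a\in F$ and $\rho_a(d)$ on $a\in T$. A nonnegative function $\rho$ is *regular* if

$$\rho(d)\le\rho(d')\le \frac{d'}{d}\,\rho(d)\qquad\text{for } 1\le d\le d'. \tag{1}$$

Throughout, the functions $\gamma_a$ are regular and can be evaluated in polynomial time. The leader follows one of three pricing strategies, with all coefficients nonnegative:

- *linear:* $\rho_a(d)=v_ad$;
- *fixed charge:* $\rho_a(d)=f_a+v_ad$;
- *concave:* $\rho_a$ is the minimum of finitely many fixed charge functions.

Each strategy consists of regular functions. Each is closed under multiplication by a nonnegative number and under addition of a linear tariff.

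For a walk $W$, let $l_W(d)$ be its total cost, also called its length, and let $\pi_W(d)$ be the part paid on tariff arcs. A client takes a shortest path and breaks ties in favor of the leader. The supremum of the leader's revenue is denoted by $\mathrm{OPT}$.

Every client has a path of fixed arcs. Let $U$ be the maximum, over the clients, of the cost of the cheapest such path. No client pays more than $U$. We call a tariff arc *free* if its tariff is zero and *closed* if $\rho_a(1)>U$.

A set $X\subseteq N$ is a set of *hubs* if every fixed arc incident with a node of $L$ has an end in $X$, and every origin or destination that lies in $L$ belongs to $X$. We assume that $X$ is given and write $q=|X|$. The number of hubs is bounded in each of the following cases:

- the number of tariff arcs is bounded, as in [11];
- the number of fixed arcs is bounded;
- the leader and the competitors share a bounded number of nodes;
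- the number of commodities is bounded, and every fixed arc leaves an origin or enters a destination.

In the last case a client may enter and leave $L$ at any nodes, at arbitrary costs.

An *additive scheme* provides, for all fixed $q$, $H$ and $\varepsilon>0$, a polynomial time algorithm that finds tariffs with revenue at least

$$\mathrm{OPT}-\varepsilon|K|U. \tag{2}$$

We will compare tarification with the *grouped paths problem*. Its input is a directed graph, $\nu$ pairs of nodes $(u_i,v_i)$, a partition of the pairs into groups, and a set of allowed nodes for each group. The task is to find a path from $u_i$ to $v_i$ for each $i$, using only nodes allowed for its group, such that paths of different groups have no node in common, or to report that this is impossible. Paths of the same group may intersect.

We need two preliminary lemmas. In both, costs are scaled so that $U\le1$, and $0<\varepsilon\le\frac12$. The first is a standard discounting argument from mechanism design; see Balcan et al. [2].

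**Lemma 1.** *Suppose that under tariffs $\rho$ each client $k$ has a walk $W_k$ from $s_k$ to $t_k$ that is at most $\varepsilon^2$ longer than a shortest path. Then the tariffs $(1-\varepsilon)\rho$ yield a revenue of at least $\sum_k\pi_{W_k}(d_k)-3\varepsilon|K|$.*

*Proof.* Let $P$ be the path of client $k$ after the discount. With $l$ and $\pi$ evaluated for $\rho$ and $d_k$, we have

$$l_P-\varepsilon\pi_P\le l_{W_k}-\varepsilon\pi_{W_k}\le l_P+\varepsilon^2-\varepsilon\pi_{W_k}.$$

Hence $\pi_P\ge\pi_{W_k}-\varepsilon$. The client pays $(1-\varepsilon)\pi_P\le1$. So $\pi_P\le2$, and the payment is at least $\pi_P-2\varepsilon$. $\square$

The *rounded instance* is obtained by rounding every demand down to a power of $1+\varepsilon^2$. Its number of distinct demands is bounded in terms of $H$ and $\varepsilon$.

**Lemma 2.** *If $\rho$ yields revenue $R$ in the original or the rounded instance, then $(1-\varepsilon)\rho$ yields at least $R-4\varepsilon|K|$ in the other.*

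*Proof.* By (1), rounding divides the cost of each arc by a factor between $1$ and $1+\varepsilon^2$. Shortest paths have length at most $1$. Thus the path chosen in one instance is within $\varepsilon^2$ of being shortest in the other, and its payment changes by at most $\varepsilon^2$. Now apply Lemma 1. $\square$

## 3 Sparse Redrawings

This section is purely geometric. We fix a dimension $r$ and a number $\lambda\ge1$, and use the maximum norm on $\mathbb R^r$.

Let $Y$ be a finite directed graph with a map $\varphi$ from its nodes to $\mathbb R^r$. For an arc $a=(u,v)$, write $\Delta\varphi(a)=\varphi(v)-\varphi(u)$. We draw $a$ as a straight segment and call $\|\Delta\varphi(a)\|$ its *size*. The total size of the arcs is $|Y|$. We call $Y$ a *$p$-bundle* if there are polygonal curves $\Gamma_1,\dots,\Gamma_p$ and linear functions $h_1,\dots,h_p$ on $\mathbb R^r$ such that:

- **(B1)** the arcs can be divided into $p$ classes, those of class $j$ being nonoverlapping segments of $\Gamma_j$;
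- **(B2)** $h_j$ increases along $\Gamma_j$ at least as fast as the length of the curve, and $|h_j(z)|\le\lambda\|z\|$ for all $z$;
- **(B3)** no $h_j$ is constant on any arc.

Subgraphs, subdivisions and scaled copies of a $p$-bundle are $p$-bundles. Property (B2) has two consequences. First,

$$\text{the part of $Y$ in a set of diameter $x$ has size at most } p\lambda x. \tag{3}$$

Indeed, $h_j$ varies by at most $\lambda x$ on the set, which bounds the contribution of class $j$. Second, if $z$ and $z'$ are both within distance $x$ of $\Gamma_1$, then

$$\|z-z'\|\le|h_1(z)-h_1(z')|+4\lambda x. \tag{4}$$

This follows by passing to nearest points $y,y'$ of $\Gamma_1$, for which $\|y-y'\|\le|h_1(y)-h_1(y')|$.

A *redrawing* of $Y$ is any map $\psi$ from its nodes to $\mathbb R^r$. Its *shift* is $\max_v\|\psi(v)-\varphi(v)\|$. An arc is *active* if $\Delta\psi(a)\ne0$. The *error* of an arc is

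$$e_a=\min_{w\ge0}\|\Delta\psi(a)-w\,\Delta\varphi(a)\|, \tag{5}$$

and the error of $\psi$ is $\sum_ae_a$. So an arc can be stretched or collapsed without error. Moving one of its ends over a distance $x$ changes its error by at most $x$. A redrawing of a subdivision of $Y$ restricts to a redrawing of $Y$ with no larger error, shift or number of active arcs.

We call $\kappa>0$ *attainable for $p$* if for each $\delta>0$ there is a number $M$ such that every $p$-bundle $Y$ has a redrawing with error at most $\kappa|Y|$, shift at most $\delta|Y|$, and at most $M$ active arcs. We start with one attainable value and improve it repeatedly.

**Lemma 3.** *The value $\kappa=r$ is attainable for every $p$.*

*Proof.* We may assume that $|Y|>0$. Round all coordinates down to a randomly translated grid of mesh $\delta|Y|$. The expectation of $\|\Delta\psi(a)\|$ is at most $r\|\Delta\varphi(a)\|$. Hence some translation gives $\sum_a\|\Delta\psi(a)\|\le r|Y|$. Taking $w=0$ in (5) bounds the error. Each active arc contributes at least $\delta|Y|$ to the sum, so at most $r/\delta$ arcs are active. $\square$

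For the improvement we cut $Y$ along level sets of $h_1$. Let $\tau_0<\dots<\tau_n$ be levels, where $\tau_0$ and $\tau_n$ are the extreme values of $h_1$ on $Y$. Subdivide the arcs where they cross these levels. The part $Y_i$ between $\tau_{i-1}$ and $\tau_i$ is a *slice*, of *height* $\tau_i-\tau_{i-1}$.

Put $C=16p\lambda^2$. For $0<\eta<1$, put $\theta=\eta/(8C)$. We call a slice $Z$ *good* if it has at most $C$ arcs, or if its part at distance at least $\theta|Z|$ from $\Gamma_1$ has size at least $|Z|/C$. It will be important that the fraction $1/C$ does not depend on $\eta$.

**Lemma 4.** *For every $0<\eta<1$, a connected $p$-bundle $Y$ with $|Y|>0$ can be cut into slices such that:*

*(a) each level $\tau_i$ with $0<i<n$ contains no node of $Y$ and crosses at most $C$ arcs, and its crossing points have diameter at most $2\lambda\eta\min\{|Y_i|,|Y_{i+1}|\}$;*

*(b) the good slices have total size at least $|Y|/2$.*

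*Proof.* By (B3), we can choose $\xi>0$ so small that the points of $Y$ whose level is within $8\xi/\eta$ of the level of a node have total size at most $|Y|/2$.

Call a level between the two extremes *admissible* if it contains no node and crosses at most $C$ arcs. Let $\omega(\tau)$ be the diameter of its crossing points. We select levels one at a time, starting with the two extremes. An admissible level $\tau$ is *eligible* if its distance to every level selected so far is at least $(\omega(\tau)+\xi)/\eta$. As long as possible, select an eligible level for which $\omega+\xi$ is at most twice its infimum over the eligible levels. Every new level is at least $\xi/\eta$ away from the earlier ones, so the process ends.

Consider two consecutive levels $\tau,\tau'$ of the final selection, not both extreme, where $\tau'$ was selected later. Then $\omega(\tau')+\xi\le\eta|\tau-\tau'|$. If $\tau$ is not extreme, then $\tau'$ was eligible when $\tau$ was selected, so $\omega(\tau)\le2\eta|\tau-\tau'|$. Since $Y$ is connected, the height of a slice is at most $\lambda$ times its size. This proves (a).

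A slice whose closed range of levels contains no node of $Y$ has at most $C$ arcs, so it is good. The other slices of height less than $8\xi/\eta$ have total size at most $|Y|/2$. It remains to show that a slice $Z$ of height $\ell\ge8\xi/\eta$ is good.

Suppose first that $\ell\le|Z|/(4p\lambda)$. By (4), the points of $Z$ within distance $|Z|/C$ of $\Gamma_1$ form a set of diameter at most $|Z|/(2p\lambda)$. By (3), they have size at most $|Z|/2$. Hence $Z$ is good.

Now suppose that $|Z|<4p\lambda\ell$. The number of crossing arcs, integrated over the levels of $Z$, is at most $\lambda|Z|<C\ell/4$. So the admissible levels in the middle half of the range have measure at least $\ell/4$. None of them is eligible at the end, and therefore each satisfies

$$\omega(\tau)>\eta\ell/4-\xi\ge\eta\ell/8.$$

By (4), each of them contains a point of $Z$ whose distance to $\Gamma_1$ is at least $\eta\ell/(32\lambda)\ge\theta|Z|$. Points at this distance thus cover a set of levels of measure at least $\ell/4$. Their size is at least $\ell/(4\lambda)\ge|Z|/C$, so $Z$ is good. $\square$

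**Lemma 5.** *Suppose that all positive values are attainable for $p-1$, and that $\kappa$ is attainable for $p$. Then $(1-\frac1{4C})\kappa$ is attainable for $p$.*

*Proof.* Given $\delta>0$, put

$$\eta=\min\Big\{\frac1{4\lambda},\ \frac{\delta}{14\lambda},\ \frac{\kappa}{44C^2\lambda}\Big\}.$$

In this proof, "bounded" means bounded independently of $Y$. A component of size at most $\delta|Y|$ can be collapsed to one of its points without error. There are at most $1/\delta$ other components, and these can be treated separately. So assume that $Y$ is connected and, after scaling, that $|Y|=1$. Cut $Y$ as in Lemma 4.

*Redrawing one slice.* Every slice $Z$ has a redrawing with shift at most $\eta|Z|$, boundedly many active arcs, and error at most $\kappa|Z|$. We claim that for a good slice the error can instead be bounded by

$$\big((1-1/C)\kappa+5\eta\big)|Z|. \tag{6}$$

If $Z$ has at most $C$ arcs, take $\psi=\varphi$. Otherwise, count the points on the arcs of $Z$ at distance exactly $x$ from $\Gamma_1$. The distance function is $1$-Lipschitz, so the integral of this count over $x$ is at most $|Z|$. Hence for some $x$ between $\theta|Z|/2$ and $\theta|Z|$ there are at most $2/\theta$ such points, none of them a node.

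Subdivide at these points. This divides $Z$ into a near part $Z'$ and a far part $Z''$, with $|Z''|\ge|Z|/C$. The far part has no arc on $\Gamma_1$, so it is a $(p-1)$-bundle. Redraw $Z'$ with error at most $\kappa|Z'|$ and $Z''$ with error at most $\eta|Z''|$, both with shift at most $\eta\theta|Z|$ and boundedly many active arcs. At common nodes use the position from $Z'$. This moves at most $2/\theta$ ends of arcs of $Z''$, each by at most $2\eta\theta|Z|$, and adds at most $4\eta|Z|$ to the error. This proves (6).

*Joining the slices.* For $0<i<n$, choose a crossing point $b_i$ on level $\tau_i$. In the redrawings of both adjacent slices, move all nodes of this level to $b_i$. In $Y_i$ this moves at most $2C$ ends of arcs, each by at most $3\lambda\eta|Y_i|$. Let $\psi_i$ be the resulting redrawing of $Y_i$, and let $E_i$ be its error. It has shift at most $2\lambda\eta|Y_i|$ and boundedly many active arcs. By (6) and Lemma 4(b),

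$$\sum_iE_i\le\Big(1-\frac1{2C}\Big)\kappa+5\eta+6C\lambda\eta\le\Big(1-\frac1{4C}\Big)\kappa. \tag{7}$$

*Collapsing most slices.* Call $Y_i$ *small* if $1<i<n$ and $|Y_i|\le\eta$. At most $1/\eta+2$ slices are not small. On these we keep $\psi=\psi_i$. Divide each maximal run of small slices into blocks, ending a block as soon as its size exceeds $\eta$. There are at most $2/\eta+1$ blocks, each of size at most $2\eta$.

Consider a block $Y_{s+1},\dots,Y_t$. By Carathéodory's theorem for cones, there are numbers $x_i\ge0$, at most $r+2$ of them nonzero, such that

$$\sum_{i=s+1}^t x_i\,\big(b_i-b_{i-1},\,E_i,\,|Y_i|\big)=\sum_{i=s+1}^t\big(b_i-b_{i-1},\,E_i,\,|Y_i|\big). \tag{8}$$

For a node $v$ of a slice $Y_i$ in the block, define

$$\psi(v)=b_s+\sum_{j=s+1}^{i-1}x_j(b_j-b_{j-1})+x_i\big(\psi_i(v)-b_{i-1}\big).$$

These definitions agree where consecutive slices meet. By (8), the two outer levels of the block are still sent to $b_s$ and $b_t$. So $\psi$ is a well-defined redrawing. Its error on $Y_i$ is $x_iE_i$, and by (8) the total error still satisfies (7). A slice with $x_i=0$ has no active arcs. Hence the number of active arcs is bounded.

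It remains to bound the shift. Outside the blocks it is at most $2\lambda\eta\le\delta$. Let $Y_i$ be small. As $Y$ is connected, every component of $Y_i$ reaches one of its two bounding levels, and some component reaches both. So by Lemma 4(a), every node $v$ of $Y_i$ satisfies

$$\|\varphi(v)-b_{i-1}\|\le(2+4\lambda\eta)|Y_i|\le3|Y_i|,\qquad \|\psi_i(v)-b_{i-1}\|\le4|Y_i|.$$

In particular, $\|b_i-b_{i-1}\|\le3|Y_i|$. Summing over the block and using the last coordinate of (8), we obtain $\|\varphi(v)-b_s\|\le6\eta$ and $\|\psi(v)-b_s\|\le8\eta$. The shift is therefore at most $14\eta\le\delta$. $\square$

**Theorem 1.** *For all $r$, $p$, $\lambda$ and $\delta>0$ there is a number $M$ such that every $p$-bundle $Y$ has a redrawing with at most $M$ active arcs whose error and shift are both at most $\delta|Y|$.*

*Proof.* We show by induction on $p$ that all positive values are attainable. A $0$-bundle has no arcs, so the case $p=0$ is trivial. For $p\ge1$, Lemmas 3 and 5 show that $(1-\frac1{4C})^jr$ is attainable for every $j$. $\square$

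## 4 Bounded Hubs Tarification Problem

We return to tarification. Fix $q$, $H$, a pricing strategy and a rational $0<\varepsilon\le\frac12$. Until Theorem 2 we work in the rounded instance, with $U\le1$ and with $m$ distinct demands. Put

$$r=qm,\qquad p=q^2m,\qquad \lambda=7rH,\qquad \delta=\frac{\varepsilon^2}{q(H+8)}.$$

By Theorem 1, there is an integer $M\ge1$ such that every $p$-bundle of size at most $3prH$ has a redrawing with at most $M$ active arcs, and with error and shift at most $\delta$. The number $M$ is bounded in terms of $q$, $H$ and $\varepsilon$.

Cut a client's path at the hubs, and call a piece that contains a tariff arc a *leg*. By the definition of hubs, a leg runs from a hub to a hub, and only its first and last arcs can be fixed arcs. Its tariff arcs thus form a path in $L$, which we call its *core*. A path has at most $q$ legs.

For a hub $i$, a node $v$ of $L$ and a demand $d$, let $\alpha_{i,d}(v)$ be the least cost of a fixed arc from $i$ to $v$. Let $\beta_{i,d}(v)$ be the least cost of a fixed arc from $v$ to $i$. We set both to $0$ if $v=i$. Otherwise we set a value to $1$ if it exceeds $1$ or if no such arc exists. The *type* of $v$ is the list of all these numbers, rounded down to multiples of $\delta$. The number of types is bounded.

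Let $\mathcal R$ be the finite set of tariff functions of our strategy whose coefficients are multiples of $\delta/(M(H+1))$ and at most $2H+1$. For every function $\rho'$ of the strategy with $\rho'(1)\le2$, there is a $\rho\in\mathcal R$ with

$$\rho'\le\rho\le\rho'+\delta/M\qquad\text{on }[1,H]. \tag{9}$$

To see this, discard the affine pieces that are nowhere minimal on $[1,H]$. By (1), the remaining pieces have coefficients at most $2H$, and we round these up.

A *plan* consists of:

- a set $S$ of at most $M$ tariff arcs, with a function from $\mathcal R$ for each;
- an instance of the grouped paths problem in $L$ with at most $p(M+1)$ pairs, in which each allowed set consists of all nodes of certain types.

There are polynomially many plans. A solution of a plan's paths problem defines tariffs as follows. The arcs of $S$ get their prescribed functions. The other arcs on the paths are free. All remaining tariff arcs are closed, with $\rho_a(d)=5d$.

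**Lemma 6.** *Suppose that tariffs $\rho^*$ yield revenue $R$. Then there is a plan whose paths problem is solvable, such that for the tariffs $\rho$ defined by any solution, $(1-\varepsilon)\rho$ yields at least $R-4\varepsilon|K|$.*

*Proof.* Consider the clients' paths under $\rho^*$. For hubs $i,j$ and a demand $d$, all legs from $i$ to $j$ used by clients with demand $d$ are shortest paths, so they have the same length. If there are any, choose one with the largest payment. At most $p$ legs are chosen. Let $Y$ be the union of their cores.

*The bundle.* For a node $v$, let $\varphi_{i,d}(v)$ be the distance in $G$ from hub $i$ to $v$ for demand $d$ under $\rho^*$, truncated at $1$. These numbers form a vector $\varphi(v)\in[0,1]^r$. For every tariff arc,

$$\Delta\varphi_{i,d}(a)\le\rho^*_a(d), \tag{10}$$

with equality on a chosen leg that starts at $i$ and has demand $d$. For such a leg, define

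$$h(z)=Hz_{i,d}+\sum_c\,(Hz_{i,d}-z_c),$$

where $c$ runs over all $r$ coordinates. Let $z=\Delta\varphi(a)$ for an arc $a$ of its core. By (1) and (10), we have $z_{i,d}\ge0$ and $z_c\le Hz_{i,d}$ for all $c$. So all terms of $h(z)$ are nonnegative, the first is at least $z_c$, and the term of $c$ is at least $-z_c$. Hence $h(z)\ge\|z\|$. Moreover, $|h(z)|\le3rH\|z\|$ for all $z$. It follows that each core has size at most $3rH$.

Contract the arcs of $Y$ with $\Delta\varphi(a)=0$, and replace each $h$ by a generic linear function close to $2h$. Then (B1)–(B3) hold with $\lambda=7rH$, the curves being the images of the cores. We obtain a redrawing $\psi$ with error and shift at most $\delta$. We regard it as a map on $Y$ for which the contracted arcs are inactive. Let $S$ be the set of active arcs, so $|S|\le M$.

*The tariffs on $S$.* For $a\in S$, let $w_a$ attain the minimum in (5), and put

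$$\rho'_a(d)=w_a\rho^*_a(d)+e_ad.$$

This function belongs to the pricing strategy. By (10), we have $\Delta\psi_{i,d}(a)\le\rho'_a(d)$ for all $i$ and $d$. On a chosen leg that starts at $i$ and has demand $d$, equality in (10) also gives

$$\rho'_a(d)\le\Delta\psi_{i,d}(a)+(H+1)e_a.$$

Let $\pi^*\le1$ be the old payment on this leg. The values $\Delta\psi_{i,d}(a)$ on its core add up to within $2\delta$ of $\pi^*$. Hence the values $\rho'_a(d)$ on its active arcs add up to between $\pi^*-2\delta$ and $\pi^*+(H+3)\delta$.

In particular $\rho'_a(1)\le2$ for all $a\in S$. Round $\rho'_a$ up to $\rho_a\in\mathcal R$ as in (9). For each chosen leg we then have

$$\pi^*-2\delta\ \le\sum_{a\in S\text{ on the leg}}\rho_a(d)\ \le\ \pi^*+(H+4)\delta. \tag{11}$$

*The paths problem.* Deleting $S$ divides each chosen core into at most $M+1$ subpaths, possibly single nodes, and $\psi$ is constant on each of them. Take their ends as pairs, and group the pairs by the value of $\psi$. A node is allowed for a group if it has the same type as some node of $Y$ with that value of $\psi$. This completes the plan. The subpaths themselves solve its paths problem.

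Now take any solution, with tariffs $\rho$. Give every node on its paths the value of its group, and call this value $\bar\psi$. It is well defined because different groups are disjoint, and it agrees with $\psi$ at the ends of the arcs of $S$. No path of the solution uses an arc of $S$, since the ends of such an arc lie in different groups. Every tariff arc that is in $S$ or on a path of the solution satisfies

$$\Delta\bar\psi_{i,d}(a)\le\rho_a(d)\qquad\text{for all } i \text{ and } d. \tag{12}$$

*No path becomes much shorter.* Let $l^*_k\le1$ be the length of the path of client $k$ under $\rho^*$, and let $d=d_k$. Consider any path from $s_k$ to $t_k$ that avoids the arcs with tariff $5d$. Take one of its legs, from $i$ to $j$, with a core from $u$ to $v$. There are nodes $u',v'$ of $Y$ with the same types as $u,v$ such that $\psi(u')=\bar\psi(u)$ and $\psi(v')=\bar\psi(v)$. By (12), the length of the leg under $\rho$ is at least

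$$\begin{aligned}
&\alpha_{i,d}(u)+\bar\psi_{i,d}(v)-\bar\psi_{i,d}(u)+\beta_{j,d}(v)\\
&\qquad\ge\ \alpha_{i,d}(u')+\varphi_{i,d}(v')-\varphi_{i,d}(u')+\beta_{j,d}(v')-4\delta\ \ge\ \varphi_{i,d}(j)-4\delta.
\end{aligned}$$

The last step uses $\varphi_{i,d}(u')\le\alpha_{i,d}(u')$ and $\varphi_{i,d}(j)\le\varphi_{i,d}(v')+\beta_{j,d}(v')$.

If $\varphi_{i,d}(j)=1$ for some leg, the path has length at least $1-4\delta$. Otherwise each $\varphi_{i,d}(j)$ is a true distance under $\rho^*$, and we can sum over the legs. In both cases the path has length at least $l^*_k-4q\delta$. A path through an arc with tariff $5d$ satisfies this bound trivially.

*The revenue.* In the old path of client $k$, replace every leg by the chosen leg with the same ends and demand. This keeps the old length and does not lower the old payment. Then replace the subpaths of each core by the paths of the solution. By (11), the resulting walk $W_k$ has length at most $l_k^*+q(H+4)\delta$ under $\rho$, and it pays at least the old payment minus $2q\delta$. So $W_k$ is within $q(H+8)\delta=\varepsilon^2$ of being shortest. Since $2q\delta\le\varepsilon$, Lemma 1 completes the proof. $\square$

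**Theorem 2.** *For all $q$, $H$ and $\varepsilon>0$ there is a number $M$ with the following property. For linear, fixed charge or concave tariffs, every instance with $q$ hubs, demands in $[1,H]$ and regular fixed costs has a solution with revenue at least $\mathrm{OPT}-\varepsilon|K|U$ in which all but $M$ tariff arcs are free or closed.*

*Proof.* The case $U=0$ is trivial, so scale to $U=1$. Start with tariffs of revenue at least $\mathrm{OPT}-\varepsilon|K|$. Pass to the rounded instance by Lemma 2, apply Lemma 6, and return by Lemma 2. The resulting tariffs $(1-\varepsilon)^2\rho$ yield at least $\mathrm{OPT}-13\varepsilon|K|$. Arcs outside $S$ are free or closed, because $5(1-\varepsilon)^2>1$. Finally, replace $\varepsilon$ by $\varepsilon/13$. $\square$

**Theorem 3.** *Let $\mathcal C$ be a class of directed graphs that is closed under adding an isolated arc. Consider instances with $L\in\mathcal C$ and regular fixed costs, under linear, fixed charge or concave tariffs. The following are equivalent.*

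*(i) For every fixed number of pairs, the grouped paths problem is polynomially solvable on $\mathcal C$.*

*(ii) Tarification has an additive scheme. That is, for fixed $q$, $H$ and $\varepsilon$, the revenue (2) can be attained in polynomial time.*

*(iii) The same holds for instances with unit demands and any fixed number of commodities.*

*Proof.* Suppose that (i) holds. Round the demands, enumerate the plans, and solve the paths problem of each. For every solvable plan, evaluate the tariffs $(1-\varepsilon)^2\rho$ in the original instance by shortest path computations, and keep the best. Lemma 6 applies to whichever solution is found, so the proof of Theorem 2 gives (ii). Clearly (ii) implies (iii).

Suppose that (iii) holds, and take a grouped paths instance on $D\in\mathcal C$ with pairs $(u_i,v_i)$, $i=1,\dots,\nu$. Make all arcs of $D$ tariff arcs. For each $i$ add two clients of unit demand, each with a new origin and a new destination.

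- The *traveler* has a direct fixed arc of cost $1$. A private tariff arc leads from its origin to a new node. Fixed arcs of cost $0$ lead from this node to $u_i$, and from $v_i$ to its destination.
- The *guard* has a direct fixed arc of cost $3$ and a parallel private tariff arc. A fixed arc of cost $0$ leads from its origin to $u_i$. Fixed arcs of cost $0$ lead to its destination from every node not allowed for the group of $i$, and from every $v_j$ with $j$ in another group.

The leader's network is $D$ with $2\nu$ isolated arcs added. The $5\nu$ new nodes are hubs, and $U\le3$.

If the paths problem is solvable, make the arcs of a solution free and charge $4$ on the other arcs of $D$. Charge $1$ on the private arc of each traveler and $3$ on that of each guard. The free arcs lead from $u_i$ only to nodes on paths of its own group, so no guard has a cheaper route through $D$. The revenue is $4\nu$.

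Conversely, consider tariffs with revenue greater than $4\nu-1$. Every traveler then pays a positive amount, and so uses a path $P_i$ from $u_i$ to $v_i$ of length at most $1$. Every guard pays more than $2$. If $P_i$ visited a node that is not allowed, or met a path $P_j$ of another group, then guard $i$ would have a route of length at most $2$. Hence the paths $P_i$ form a solution.

Thus the scheme, run with $\varepsilon<1/(6\nu)$, finds a solution whenever one exists. This proves (i). $\square$

**Corollary 1.** *For linear, fixed charge and concave tariffs, with regular fixed costs, there is an additive scheme if the leader's network is acyclic, planar, or embeddable on a fixed compact surface. For general networks there is none unless $\mathcal P=\mathcal{NP}$, even for four commodities of unit demand and ten hubs.*

*Proof.* Schrijver [15] proved that the following problem is polynomially solvable for a fixed number of terminal pairs in a directed graph on a fixed compact surface: find a path for each pair, such that prescribed pairs of paths are node disjoint and each arc is used only by a prescribed subset of the paths. After checking that the terminals are allowed, the grouped paths problem is a special case.

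For acyclic graphs we use the pebbling method of Fortune et al. [8]. Put a pebble on each $u_i$. A position is legal if every pebble is on an allowed node and pebbles of different groups are on different nodes. A move advances one pebble along an arc. This pebble must be earliest, in a fixed topological order, among those not yet at their target. Once a pebble has left a node, no pebble can enter it. So a solution exists if and only if the target position can be reached through legal positions, of which there are at most $|N|^\nu$.

In general directed graphs, finding two disjoint paths is $\mathcal{NP}$-hard [8]. Now apply the construction in the proof of Theorem 3 with $\nu=2$. $\square$

Only the leader's network is restricted in Corollary 1. The graph $G$ itself need not be planar or acyclic.

The guarantee becomes multiplicative when the leader owns the whole network and serves a bounded number of clients. Here each client buys a cheapest path between two distinct nodes, provided that it costs at most a given reservation price.

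**Corollary 2.** *In this model, for fixed $|K|$, $H$ and $\varepsilon>0$, a revenue of at least $(1-\varepsilon)\mathrm{OPT}$ can be attained in polynomial time on acyclic networks and on networks on a fixed compact surface. This holds for all three pricing strategies.*

*Proof.* Discard the clients that have no path. Give each other client a new origin and destination, attached to its two nodes by fixed arcs of cost $0$, and a direct fixed arc at its reservation price. There are $2|K|$ hubs. Opening only one path, for a client with the largest reservation price, shows that $\mathrm{OPT}\ge U$. Apply Corollary 1 with $\varepsilon/|K|$. $\square$

## 5 Three Commodities Tarification

On planar and acyclic networks the error in Corollary 1 cannot be removed, unless $\mathcal P=\mathcal{NP}$. The demands below are all equal to $1$, so the three pricing strategies coincide.

**Theorem 4.** *Tarification with three commodities of unit demand and six hubs is $\mathcal{NP}$-hard. This holds even if the leader's network is planar and acyclic, and every fixed arc leaves an origin or enters a destination.*

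*Proof.* We reduce from Partition, with positive integers $a_1,\dots,a_n$ of sum $2B$. Take nodes $z_0,\dots,z_n$. Stage $i$ consists of two parallel *branches* from $z_{i-1}$ to $z_i$, numbered $1$ and $2$. Each branch is a path of five tariff arcs. Its inner nodes are, in this order, an exit of client $1$, an entry of client $1$, an exit of client $2$ and an entry of client $2$. Put

$$R_0=(4n+3)B,\qquad R_1=(8n+12)B.$$

The three clients have new origins and destinations, which are the hubs. Client $0$ has a direct fixed arc of cost $R_0$, and can enter at $z_0$ and leave at $z_n$ at no cost. Each client $g\in\{1,2\}$ has a direct fixed arc of cost $R_1$, a parallel private tariff arc, and the following fixed arcs.

- Entering at one of its entries in stage $i$ costs $8(n-i)B$.
- Leaving at one of its exits in stage $i$ costs $8iB-a_i$ on branch $g$, and $8iB$ on the other branch.
- Entering at $z_0$, the entry of stage $0$, costs $8nB$ for client $1$ and $(8n-2)B$ for client $2$.
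- Client $1$ can also leave at $z_n$, at cost $R_1-2B$.

The revenue is at most $R_0+2R_1$. We claim that this bound is attained if and only if the integers can be split into two sets of sum $B$.

Fix a path $P$ from $z_0$ to $z_n$. Let $a_i^g=a_i$ if $P$ takes branch $g$ in stage $i$, and let $a_i^g=0$ otherwise. Write $A_g(i)=a_1^g+\dots+a_i^g$. All routes of clients $1$ and $2$ along $P$ cost at least $R_1$ if and only if the following two conditions hold.

1. The tariffs from the entry of client $g$ in stage $i-1$ to its exit in stage $i$ add up to at least $4B+a_i^g$. For $g=2$ and $i=1$, the bound is $6B+a_1^2$.
2. The tariffs from the entry of client $1$ in stage $n$ to $z_n$ add up to at least $2B$.

Indeed, on every other route along $P$ the fixed costs alone are at least $R_1$.

Suppose that the revenue is $R_0+2R_1$. Then client $0$ pays $R_0$ on some path $P$, and both conditions hold for $P$. For each $g$, the subpaths in these conditions are arc disjoint. Hence $R_0\ge(4n+2)B+A_g(n)$ for $g=1,2$, which forces $A_1(n)=A_2(n)=B$.

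Conversely, choose $P$ with $A_1(n)=A_2(n)=B$. Set the cumulative tariff along $P$ to $4iB+A_1(i)$ at both nodes of client $1$ in stage $i$. Set it to $(4i+2)B+A_2(i)$ at both nodes of client $2$ and at $z_i$. These values are nondecreasing, satisfy both conditions, and end at $R_0$. Charge $R_1$ on the two private arcs and close all other tariff arcs outside $P$. The revenue is $R_0+2R_1$. $\square$

## 6 Conclusion

For a bounded number of hubs, a bounded demand ratio and regular costs, we have shown that a bounded number of charged arcs suffices up to an additive error. The remaining difficulty is to decide which arcs to leave open, and this is exactly as hard as the grouped paths problem. The tractable classes of networks are therefore the same for linear, fixed charge and concave tariffs, and the same for few clients as for many.

The bound $M$ is computable but very large, so the schemes classify the problem and are not meant for computation. It would be interesting to know whether $M$ can be polynomial in $q$, $H$ and $1/\varepsilon$. We also leave open whether planar networks admit a scheme without a bound on the demand ratio. Finally, our method does not apply when the leader and the competitors are interleaved without a small set of hubs, and it does not improve the guarantee of Roch et al. [14] for the general one-commodity problem.
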